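\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{defn}{Definition}
\newtheorem{assum}{Assumption}
\newtheorem{cor}{Corollary}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\Ws}{W^\star}
\newcommand{\Wh}{\widehat W}
\newcommand{\Reg}{\mathrm{Regret}}
\newcommand{\KL}{\mathrm{KL}}

\begin{document}
\title{\bf Optimal Regret against the Best Linear Predictor\\ in Partially Observable Contextual Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a partially observable contextual bandit, rewards depend on hidden contexts that are seen through a noisy sensor. The usual benchmark pulls the arm whose best linear unbiased prediction is largest. Existing poly-logarithmic regret bounds for Thompson sampling need the expected reward to be linear in the observation, which generally fails for non-Gaussian contexts. We remove this condition and determine the optimal regret. For smooth sensing noise, arbitrary sub-Gaussian contexts, and arbitrary nonlinear reward and sensing maps, we show that: (i) a polynomial-time policy has regret $\min\{T^{1/3},1/\gamma\}$, up to a factor polynomial in the problem parameters and $\log T$, where $\gamma$ vanishes only if the benchmark is a degenerate critical point of the expected reward, (ii) no policy improves the exponent of $T$ or of $\gamma$, and (iii) without sensing noise the optimal exponent rises to $2/5$. Thompson sampling, in contrast, can have linear regret when the context takes only three values. The upper bound rests on two tools. The first uses the sensing noise to evaluate nearby decision rules without pulling any exploratory arm. The second matches the maximum of a cubic polynomial over a ball in polynomial time, by searching in a larger ball.
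\end{abstract}

\section{Introduction}\label{sec:1}
A contextual bandit policy repeatedly reads side information, pulls an arm, and sees the reward of that arm only. In many applications the side information is a noisy and incomplete measurement of the state that drives the rewards. With unlimited labelled data, the standard response is to regress the reward of each arm on the measurement and to pull the arm with the largest prediction. This paper determines how much reward a bandit policy must give up relative to that rule.

\citet{park2024} pose this problem for rewards $x_i^\top\mu_i+\varepsilon_i$ and observations $y_i=Ax_i+\xi_i$, with hidden sub-Gaussian contexts $x_i$. They give a poly-logarithmic regret bound for Thompson sampling against the best linear unbiased predictor. Their Assumption~2 makes the prediction error conditionally sub-Gaussian given $y_i$, and hence conditionally centered. So it requires the expected reward to be \emph{linear in the observation}. If this holds for every $\mu_i$ and the noise is Gaussian, then the gradient of the log-density of $y_i$ is linear by Tweedie's formula, and $y_i$ is itself Gaussian. The guarantees of \citet{kim2023} and \citet{jose2024} for noisy contexts also concern Gaussian models.

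Without linearity, two difficulties appear. First, least squares on adaptively selected data is biased \citep{chen2021,guo2024}, and standard policies may not even converge \citep{guo2026}. The benchmark depends on the rewards of arms in regions where they should not be pulled, so locating it takes costly exploration. Second, the benchmark need not maximize the expected reward. An estimation error of size $h$ can then cost $h$ per round, rather than $h^2$. Balancing these two costs leads to regret $T^{2/3}$.

The existing literature offers several partial answers. Logarithmic regret is known for correctly specified linear rewards \citep{goldenshluger2013,bastani2021}. The bounds for regression-based policies under misspecification contain a term linear in $T$ \citep{foster2020,krishnamurthy2021}. Agnostic policies attain regret $\sqrt T$ against every linear rule \citep{auer2002,agarwal2014}, but they enumerate the rules or call an oracle for a problem that is NP-hard in general \citep{guruswami2009}. For noisy contexts, \citet{guo2024} obtain $T^{2/3}$ against the true-context benchmark, when the error covariance is known and the errors are too small to change the best arm. Nonparametric policies \citep{hu2022} compete with the best of all rules, but they suffer from the curse of dimensionality and need regular decision regions.

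We show that the optimal regret is $\min\{T^{1/3},1/\gamma\}$, up to a factor polynomial in the problem parameters and $\log T$, and that it is attained in polynomial time. Here $\gamma$ is the larger of the slope and the absolute top curvature of the expected reward at the benchmark. Thus the worst case lies well below the agnostic rate $\sqrt T$, and every instance with $\gamma>0$ has poly-logarithmic regret. The contexts may be dependent across arms, and both the rewards and the sensor may be nonlinear, which is a direction left open by \citet{park2024}. The matching lower bound already holds in their linear model. The sensing noise is essential: without it, the optimal regret under a margin condition is $T^{2/5}$.

Two tools give the upper bound. First, sensing noise makes rewards vary smoothly across decision boundaries. So the data of one deterministic rule can be extrapolated to compare all nearby rules at the parametric rate. The use of measurement error in place of randomization is due to \citet{eckles2020} in regression discontinuity designs, where the noise law is known. One-sided polynomial extrapolation in bandits appears in \citet{hu2022}. Second, we optimize interpolated local models, as in derivative-free optimization \citep{conn2009}. To reach $T^{1/3}$ our models have to be cubic, and maximizing a cubic over a ball is NP-hard \citep{hillar2013}. We show that a point of a polynomially larger ball with at least the same value, up to a tolerance, can be found efficiently. This step is related to the tractability of third-order local optimality \citep{anandkumar2016,ahmadi2022}, and it uses polarization as in \citet{he2010}.

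Section~\ref{sec:2} formulates the problem, and Section~\ref{sec:3} describes the policy. Section~\ref{sec:4} states the guarantees and outlines their proofs. Section~\ref{sec:5} works out an example on which Thompson sampling fails, and Section~\ref{sec:6} concludes. Complete proofs are in the appendices.

We write $[N]=\{1,\dots,N\}$, and $\|\cdot\|$ is the Euclidean norm of a vector or the Frobenius norm of a matrix. The pseudo-inverse of $W$ is $W^+$. The symbol $a\asymp b$ means that $a/b$ lies between two positive absolute constants.

\section{Problem Formulation}\label{sec:2}
There are $N\ge2$ arms and $T\ge2$ rounds. At time $t$, an independent copy $(z(t),r_1(t),\dots,r_N(t),\xi(t))$ of a random vector $(z,r_1,\dots,r_N,\xi)$ is drawn. The hidden signal $z\in\R^m$ and the rewards $r_i$ have an \emph{arbitrary unknown} joint law, and the sensing noise $\xi\in\R^m$ is independent of them. The policy observes
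\[
y(t)=z(t)+\xi(t),
\]
pulls an arm $a(t)$, and sees $r_{a(t)}(t)$. Arm $i$ has a fixed subvector $y_i\in\R^{d_y}$ of $y$ as its observation. The observations may be separate ($m=Nd_y$) or shared ($m=d_y$). The model of \citet{park2024} is the case
\begin{equation}\label{eq:linear}
y_i=Ax_i+\xi_i,\qquad r_i=x_i^\top\mu_i+\varepsilon_i,
\end{equation}
with centered contexts and noises that are i.i.d.\ across arms.

The best linear predictor of $r_i$ and the benchmark arm are given by
\[
\eta_i=\E[y_iy_i^\top]^{-1}\E[y_ir_i],\qquad a^\star(t)=\mathrm{argmax}_{i\in[N]}~y_i(t)^\top\eta_i .
\]
In \eqref{eq:linear}, $\eta_i$ is exactly the transformed parameter of \citet{park2024}. Regret is the expected loss of reward,
\begin{equation}\label{eq:regret}
\Reg(T)=\E\sum_{t=1}^T\big(r_{a^\star(t)}(t)-r_{a(t)}(t)\big).
\end{equation}

\begin{rem}
If $\E[r_i\mid y]=y_i^\top\eta_i$, then \eqref{eq:regret} is the expectation of the regret in \citet{park2024}. In general the benchmark need not be optimal, and \eqref{eq:regret} can be negative. Our lower bounds use instances in which the benchmark is optimal among all functions of the observation (up to $\mathcal O(1/T)$ per round in one variant).
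\end{rem}

A linear rule depends only on differences of scores. For $w=(w_1,\dots,w_N)$, define the $(N-1)\times m$ matrix $J(w)$ by $(J(w)y)_i=y_i^\top w_i-y_N^\top w_N$. Let $\mathcal W$ be the linear space of these matrices, and put $d=\dim\mathcal W-1<Nd_y$. We exclude the trivial case $d=0$. With the convention $(Wy)_N=0$, define
\[
\pi_W(y)=\mathrm{argmax}_{i\in[N]}(Wy)_i,\qquad \Delta_i(W,y)=(Wy)_i-\max_{j\ne i}(Wy)_j,\qquad V(W)=\E\big[r_{\pi_W(y)}\big].
\]
The benchmark is $\pi^\star=\pi_{\Ws}$, where $\Ws=J(\eta)$, and its value is $V^\star=V(\Ws)$. The following assumptions involve two parameters, $L\ge1$ and $\kappa>0$.

\begin{assum}[Sub-Gaussianity]\label{ass:tail}
We have $\E\exp(X^2/L^2)\le2$ for each $X\in\{\|z\|,\|\xi\|,r_1,\dots,r_N\}$, and $\E[y_iy_i^\top]\succeq I/L$ for all $i$.
\end{assum}

\begin{assum}[Smooth Sensing]\label{ass:smooth}
The noise has a smooth density $q$ such that, for all $k\ge1$ and all unit vectors $e_1,\dots,e_k$,
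\[
\int(1+\|u\|)^4\,|\partial_{e_1}\cdots\partial_{e_k}q(u)|\,du\le(Lk^2)^k .
\]
\end{assum}

The policy does not know $q$. For Gaussian noise with covariance at least $\sigma^2I$, the ratio $\partial_{e_1}\cdots\partial_{e_k}q/q$ is a Hermite polynomial with second moment at most $k!\,\sigma^{-2k}$. By Cauchy--Schwarz, Assumption~\ref{ass:smooth} then holds with $L$ polynomial in $1/\sigma$ and $\E\|\xi\|^2$. Appendix~\ref{app:lower} gives a bounded example. Only one independent component of the noise needs to be smooth, since the rest can be absorbed into $z$.

\begin{assum}[Distinct Scores]\label{ass:rank}
We have $\Ws(\Ws)^\top\succeq\kappa^2I$.
\end{assum}

For separate observations, this holds if all arms but one have $\|\eta_i\|\ge\kappa\sqrt N$. A bound of that form follows from the margin condition of \citet{park2024} when ties have probability zero and every arm is optimal with positive probability. For shared observations, the assumption asks that the vectors $\eta_i-\eta_N$, $i<N$, be linearly independent. No lower bound on the optimality probabilities is needed.

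The function $V$ is invariant under positive scaling, and it is smooth near $\Ws$ by Lemma~\ref{lem:smooth}. The next quantity plays the role that the gap plays in multi-armed bandits.

\begin{defn}[Non-degeneracy]\label{def:gamma}
For $X\in\mathcal W$ orthogonal to $\Ws$, let $f(X)=V(\Ws+X)-V^\star$. Define
\[
\gamma=\max\big\{\|\nabla f(0)\|,~|\lambda_{\max}(\nabla^2f(0))|\big\}.
\]
\end{defn}

So $\gamma=0$ only if the benchmark is a critical point whose top Hessian eigenvalue is exactly zero. Throughout,
\[
\Lambda=2+m+N+L+\kappa^{-1}+\log T,
\]
and $a\lesssim b$ means $a\le\Lambda^Cb$ for an absolute constant $C$. The policy knows $L$, $\kappa$ and $T$, but not $\gamma$.

\section{Cubic Policy Search with Partial Contextual Observations}\label{sec:3}
The policy explores only enough to place the benchmark in a small disc. It then looks for a rule that is as good as every rule in the disc, using the data it collects while exploiting. This search has three ingredients.

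The first is an estimate of $V$. Let $k=\lceil\log_2T\rceil$, $b=\kappa/(16\sqrt NLk^2)$, $s_0=b/(2k^2)$, and $x(s)=2(s-s_0)/b-1$. With the Legendre polynomials $P_j$, define
\[
\psi(s)=\frac{\I(s_0\le s\le s_0+b)}{b}\sum_{j=0}^{k-1}(2j+1)P_j(x(s))P_j(x(0)),\qquad \Psi(s)=\int_{-\infty}^s\psi(u)\,du .
\]
After a block of $n$ rounds in which one rule $\pi_W$ is played, the value of a nearby rule $W'$ is estimated by
\begin{equation}\label{eq:vhat}
\widehat V(W')=\frac1n\sum_{t\in\text{block}}r_{a(t)}(t)\,\Psi\big(\Delta_{a(t)}(W',y(t))\big).
\end{equation}
The weight $\Psi$ vanishes unless $W'$ prefers the pulled arm by a clear margin. Its oscillation compensates for the rounds that are left out.

The second ingredient is a cubic model. Given a center $Z$, a radius $h$ and an isometry $U:\R^d\to\mathcal W$, let $p$ be the polynomial of degree at most three with
\begin{equation}\label{eq:interp}
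p(v)=\widehat V(Z+hUv)-\widehat V(Z)\quad\text{for all }v\in\mathcal G=\{v\in\mathbb Z_{\ge0}^d:~v_1+\dots+v_d\le3\}.
\end{equation}

The third is the procedure $\textsc{CubicMax}(p,\tau)$ of Lemma~\ref{lem:cubic}. It returns a point $u$ with
\begin{equation}\label{eq:cubic}
\|u\|\le R:=85d^3\qquad\text{and}\qquad p(u)\ge\max_{\|v\|\le1}p(v)-2\tau .
\end{equation}

Algorithm~\ref{alg} combines them. Its parameter $K$ is the power of two in $[\Lambda^{C_0},2\Lambda^{C_0})$, where $C_0$ is a sufficiently large absolute constant. An iteration of the outer loop is called a \emph{stage}. The second call to \textsc{CubicMax} checks whether a competitive rule lies far from $u$. If none does, the disc is halved at no cost. The policy explores again only when its bound $h\sqrt n$ on the loss of the next block exceeds the price $H^{-2}$ of exploring.

\begin{algorithm}[t]
\begin{algorithmic}[1]
\For{$H=1/K,~1/(2K),~1/(4K),\dots$, until time $T$}
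\State Pull each arm $KH^{-2}$ times, regardless of the observations
\State Fit $\widehat\eta_i$ by least squares on these rounds, and set $\Wh=J(\widehat\eta)$
\State Let $U$ be an isometry from $\R^d$ onto the orthogonal complement of $\Wh$ in $\mathcal W$
\State Set $Z=W=\Wh$, $h=H$, $n=1$
\While{$h\sqrt n\le H^{-2}$}
\State \textbf{if} $h<1/T$ \textbf{then} play $\pi_Z$ until time $T$
\State Play $\pi_W$ for $n$ rounds, compute $p$ by \eqref{eq:interp}, and set $\tau=h/\sqrt n+h^4$
\State Set $u=\textsc{CubicMax}(p,\tau)$ and $W=Z+hUu$
\State Set $\widetilde p(v)=p(v)+K\tau\|v-u\|^2$ and $\widetilde u=\textsc{CubicMax}(\widetilde p,\tau)$
\State \textbf{if} $\widetilde p(\widetilde u)\le p(u)+K\tau/8$ \textbf{then} set $Z=W$, $h=h/2$, $n=1$ \textbf{else} set $n=2n$ \label{line:test}
\EndWhile
\EndFor
\end{algorithmic}
\caption{: Cubic policy search for partially observable contextual bandits}\label{alg}
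\end{algorithm}

\section{Theoretical Performance Analyses}\label{sec:4}
We first bound the error of the estimate \eqref{eq:vhat}, then derive the regret bound, and finally show that it cannot be improved. The first theorem says that nearby rules can be compared without exploration, with an error proportional to the distance between them.

\begin{thm}[Evaluation Accuracy]\label{thm:eval}
Under Assumptions~\ref{ass:tail}--\ref{ass:rank}, there is $\rho_0\gtrsim1$ with the following property. Let $W,W',W''$ be within distance $\rho_0$ of $\Ws$, and let $\pi_W$ be played for $n\le T$ rounds. Then, with probability at least $1-(\Lambda T)^{-7}$,
\[
\Big|\widehat V(W')-\widehat V(W'')-\big(V(W')-V(W'')\big)\Big|\lesssim\frac{\|W'-W''\|}{\sqrt n}+\frac1{T^2}.
\]
\end{thm}

\paragraph{Proof Outline.} The reward that arm $i$ earns on rounds where it wins by a margin $s$ is a smooth function of $s$, because changing $s$ amounts to translating the noise. The data reveal this function for $s\ge s_0$, and $\psi$ extrapolates it to $s=0$. Since $\Psi$ is Lipschitz, the errors at two nearby rules almost cancel. See Appendix~\ref{app:eval}. \hfill$\square$

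\medskip
The next theorem is the main result.

\begin{thm}[Regret Upper Bound]\label{thm:upper}
Under Assumptions~\ref{ass:tail}--\ref{ass:rank}, there is an absolute constant $C$ such that Algorithm~\ref{alg} satisfies
\[
\Reg(T)\le\Lambda^C\min\Big\{T^{1/3},~\frac1\gamma\Big\}.
\]
Its expected number of arithmetic operations and eigendecompositions is polynomial in $\Lambda$ and $T$.
\end{thm}

The exponent $C$ does not depend on the dimension. In particular, every instance with $\gamma>0$ has regret bounded by a fixed power of $\log T$, however nonlinear its rewards are.

\paragraph{Proof Outline.} Locating $\Ws$ within distance $H$ costs $H^{-2}$. By Theorem~\ref{thm:eval}, a cubic model on a disc of radius $H$ has error $H/\sqrt n+H^4$ after $n$ rounds. So the total loss is of order
\[
H^{-2}+H\sqrt T+TH^4 ,
\]
and all three terms equal $T^{1/3}$ at $H=T^{-1/6}$. A quadratic model would have $TH^3$ as the last term and would give only $T^{2/5}$. For the bound $1/\gamma$, we prove a dichotomy at scales $H^2\ll\gamma$. Either some nearby rule beats the benchmark by enough to repay all losses, or $V$ falls quadratically away from a local maximizer. In the second case the disc keeps halving and exploration stops. See Appendix~\ref{app:upper}. \hfill$\square$

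\begin{cor}\label{cor:log}
Let Assumptions~\ref{ass:tail}--\ref{ass:rank} hold with Gaussian noise. Suppose that on every bounded set of observations there is $c>0$ such that
\begin{equation}\label{eq:sign}
\E[r_{\pi^\star(y)}-r_j\mid y]\ge c\,\big((\Ws y)_{\pi^\star(y)}-(\Ws y)_j\big)\quad\text{for all }j.
\end{equation}
Then $\gamma>0$, and Algorithm~\ref{alg} has poly-logarithmic regret. This includes the case $\E[r_i\mid y]=y_i^\top\eta_i$.
\end{cor}

\begin{rem}
The proof of Theorem~\ref{thm:upper} uses least squares only through the estimation bound of Lemma~\ref{lem:ls}. So the theorem also holds for the limiting linear rule of any other supervised estimator that satisfies that bound.
\end{rem}

The next theorem shows that both terms of the minimum are necessary, already in the linear model \eqref{eq:linear}.

\begin{thm}[Regret Lower Bound]\label{thm:lower}
Consider \eqref{eq:linear} with $N=2$, $d_y=1$, three-dimensional contexts and standard Gaussian reward noise. There are $c>0$, a sensing matrix, and bounded context and noise laws with the following property. For all large $T$ and all $\lambda\in[T^{-1/3},c]$, there are two choices of $(\mu_1,\mu_2)$ such that:
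\begin{enumerate}
\item[(a)] both satisfy Assumptions~\ref{ass:tail}--\ref{ass:rank} with absolute constants, both have $\gamma\asymp\lambda$, and in both $\pi^\star$ is optimal among all functions of $y$;
\item[(b)] every policy has $\Reg(T)\ge c/\lambda$ for one of the two.
\end{enumerate}
The lower bound $cT^{1/3}$ also holds for a variant with Gaussian sensing noise of variance $1/(200\log T)$, for which $\Lambda$ is poly-logarithmic in $T$.
\end{thm}

Hence, for fixed $m,N,L,\kappa$ that admit these instances, the minimax regret over instances with $\gamma\ge\gamma_0$ is $\min\{T^{1/3},1/\gamma_0\}$ up to logarithmic factors, for all small $\gamma_0\ge0$.

\paragraph{Proof Outline.} The decision boundaries of the two instances differ by an angle $h$, and the rewards near the boundary have slope $\lambda$. Ordinary play cannot tell the instances apart if $\lambda h\approx T^{-1/2}$, and confusing them costs $T\lambda h^2\approx1/\lambda$. The only other difference lies in a region where the first arm is clearly inferior, and detecting it there costs $h^{-2}$. See Appendix~\ref{app:lower}. \hfill$\square$

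\medskip
Finally, the exponent $1/3$ is a consequence of the sensing noise. To show this, we replace Assumptions~\ref{ass:smooth} and~\ref{ass:rank} by a margin condition like that of \citet{park2024}:
\begin{equation}\label{eq:margin}
\PP\big(\Delta_{\pi^\star(y)}(\Ws,y)\le u\|y\|\big)\le Lu\quad\text{for all }u>0.
\end{equation}

\begin{thm}[Noiseless Sensing]\label{thm:rough}
Under Assumption~\ref{ass:tail} and \eqref{eq:margin}, some policy has $\Reg(T)\le\Lambda^CT^{2/5}$, where $\kappa$ is set to one in $\Lambda$. Conversely, for large $T$, every policy has $\Reg(T)\ge cT^{2/5}$ on some instance of \eqref{eq:linear} with $\xi=0$ and $N=d_y=2$ that satisfies these conditions with an absolute constant $L$.
\end{thm}

The policy in Theorem~\ref{thm:rough} takes time exponential in the dimension. The proof is in Appendix~\ref{app:rough}.

\section{An Example for Thompson Sampling}\label{sec:5}
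The Thompson sampling policy of \citet{park2024} computes
\[
B_i(t)=I+\sum_{s<t:\,a(s)=i}y_i(s)y_i(s)^\top,\qquad \widehat\eta_i(t)=B_i(t)^{-1}\sum_{s<t:\,a(s)=i}y_i(s)r_i(s).
\]
It draws $\widetilde\eta_i(t)\sim\mathcal N(\widehat\eta_i(t),v^2B_i(t)^{-1})$ and pulls the arm that maximizes $y_i(t)^\top\widetilde\eta_i(t)$. \citet{guo2024} observed that uncorrected least squares can mislead such policies when contexts are noisy. The following example shows that this happens even against the linear predictor itself, at every level of Gaussian noise.

In \eqref{eq:linear}, take $N=2$, $A=I_2$, $\xi_i\sim\mathcal N(0,\sigma^2I_2)$ and $\varepsilon_i\sim\mathcal N(0,1)$. Let
\[
x_i\text{ be uniform on }\{(1,1),\,(-1,1),\,(0,-2)\},\qquad \mu_1=(1,0),\qquad\mu_2=(0,0).
\]

\begin{prop}\label{prop:ts}
For every $\sigma>0$, the benchmark of this instance is optimal among all functions of $y$, and Algorithm~\ref{alg} has poly-logarithmic regret. For every $\sigma>0$ and $v\ge0$, Thompson sampling has $\liminf_{T\to\infty}\Reg(T)/T>0$.
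\end{prop}

The benchmark pulls the first arm when the first coordinate of $y_1$ is positive. On that half-plane, the second coordinate helps to predict the reward. So a least-squares fit to optimally collected data tilts the boundary away from the optimal one. Appendix~\ref{app:ts} gives the proof.

\section{Concluding Remarks and Future Work}\label{sec:6}
Competing with the best linear predictor does not require the predictor to be correct. Smooth sensing noise is enough for regret $\min\{T^{1/3},1/\gamma\}$ in polynomial time, and this rate is optimal.

The bounds match in $T$ and $\gamma$ only. The power of $\Lambda$ is large and has not been optimized, and we make no claim about practical performance. The sharp dependence on the dimension and on the number of arms remains open. Our Gaussian lower bound uses a noise variance of order $1/\log T$, so it does not exclude faster rates with constants exponential in the signal-to-noise ratio. Noise densities with finitely many derivatives, which lie between Theorems~\ref{thm:upper} and~\ref{thm:rough}, are another natural case to study.

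\appendix
\section*{Organization of Appendices}
Appendix~\ref{app:aux} collects auxiliary lemmas. Appendices~\ref{app:eval}--\ref{app:rough} prove Theorems~\ref{thm:eval}--\ref{thm:rough} in order, and Appendix~\ref{app:ts} proves Corollary~\ref{cor:log} and Proposition~\ref{prop:ts}. The exponents hidden in $\lesssim$ never depend on $C_0$. So, once $C_0$ is large, each of the finitely many quantities that we bound by $\lesssim1$ is at most $K^{1/10}$.

\section{Auxiliary Lemmas}\label{app:aux}
We use two standard facts. The first is Bernstein's inequality \citep{vershynin2018}. If $\E\exp(|X|/s)\le2$, then with probability at least $1-\delta$ the mean of $n$ independent copies of $X$ is within $Cs\log(2/\delta)/\sqrt n$ of $\E X$. The second is polarization. A cubic form $\Gamma$ and its symmetric trilinear form satisfy
\begin{equation}\label{eq:polar}
48\,\Gamma[a,b,c]=\sum_{\epsilon\in\{\pm1\}^3}\epsilon_1\epsilon_2\epsilon_3\,\Gamma(\epsilon_1a+\epsilon_2b+\epsilon_3c).
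\end{equation}

\begin{lem}\label{lem:ls}
Under Assumption~\ref{ass:tail}, let each arm be pulled $n\ge K$ times regardless of the observations. Then $\|J(\widehat\eta)-\Ws\|\lesssim n^{-1/2}$ with probability at least $1-(\Lambda T)^{-7}$.
\end{lem}
\begin{proof}
Let $\widehat\Sigma_i$ and $\widehat c_i$ be the empirical means of $y_iy_i^\top$ and $y_ir_i$. By Bernstein's inequality and a union bound over the entries, they have errors $\lesssim n^{-1/2}$ with the stated probability. Since $n\ge K$, this gives $\widehat\Sigma_i\succeq I/(2L)$. Now use $\widehat\eta_i-\eta_i=\widehat\Sigma_i^{-1}(\widehat c_i-\widehat\Sigma_i\eta_i)$, together with $\|\eta_i\|\lesssim1$ and $\|J(w)\|\lesssim\|w\|$.
\end{proof}

The next lemma shows that $V$ inherits the smoothness of the noise. In particular, $\gamma\lesssim1$.

\begin{lem}\label{lem:smooth}
Under Assumptions~\ref{ass:tail}--\ref{ass:rank}, $V$ is four times continuously differentiable on $\{\|W-\Ws\|<\kappa/2\}$, and its derivatives up to order four are $\lesssim1$ there.
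\end{lem}
\begin{proof}
For $\|X\|<\kappa/2$, put $M_X=(\Ws)^+X$ and $S_X=(I+M_X)^{-1}$. The operator norm of $M_X$ is below $1/2$, and $\Ws+X=\Ws(I+M_X)$. Hence $\pi_{\Ws+X}(y)=\pi^\star((I+M_X)y)$. Given $(z,r_1,\dots,r_N)$, the vector $(I+M_X)y$ has density $g_X(u)=\det(S_X)\,q(S_Xu-z)$. Therefore
\[
V(\Ws+X)=\sum_i\E\Big[r_i\int\I(\pi^\star(u)=i)\,g_X(u)\,du\Big].
\]
The derivatives of $S_X$ and of $\log\det S_X$ of orders one to four are $\lesssim1$. So every derivative of $g_X(u)$ in $X$, of order at most four, has absolute value
\[
\lesssim\det(S_X)\,(1+\|u\|)^4\sum_{|\beta|\le4}|\partial^\beta q(S_Xu-z)| .
\]
Substitute $\xi=S_Xu-z$, so that $\|u\|\le\frac32(\|z\|+\|\xi\|)$. By Assumptions~\ref{ass:tail} and~\ref{ass:smooth}, the integral of this bound is $\lesssim(1+\|z\|)^4$. The derivatives are also continuous in $X$ as elements of $L^1(du)$, since affine substitutions act continuously on $L^1$ with a polynomial weight. As $\E[|r_i|(1+\|z\|)^4]\lesssim1$, we may differentiate under the integral and the expectation.
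\end{proof}

The next lemma constructs \textsc{CubicMax}. If a stationary point is not nearly optimal, then it has either positive curvature or a large cubic term. Both can be amplified by taking a longer step.

\begin{lem}\label{lem:cubic}
Let $p$ be a polynomial of degree at most three on $\R^d$. Let $\beta\ge\tau>0$, where $\beta$ bounds $|p|$ and the operator norm of $\nabla^2p$ on the unit ball. A point satisfying \eqref{eq:cubic} can be computed with one eigendecomposition and a number of operations polynomial in $d$ and $\beta/\tau$.
\end{lem}
\begin{proof}
Start from $u_0=0$. While some $v$ in the unit ball has $\nabla p(u_0)^\top(v-u_0)>\tau$, replace $u_0$ by $u_0+\frac{\tau}{4\beta}(v-u_0)$. It suffices to try $v=\nabla p(u_0)/\|\nabla p(u_0)\|$. Each step increases $p$ by at least $\tau^2/(8\beta)$, so there are at most $16\beta^2/\tau^2$ steps.

At the final point, expand $p$ in an orthonormal eigenbasis $e_1,\dots,e_d$ of its Hessian:
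\[
p(u_0+x)-p(u_0)=\ell(x)+Q_+(x)-Q_-(x)+\Gamma(x),\qquad Q_\pm(x)=\sum_j\lambda_j^\pm x_j^2 .
\]
Here $\ell$ is linear, $\Gamma$ is a cubic form, and $\lambda_j^\pm$ are the positive and negative parts of the quadratic coefficients. Let $S=7d^3$. The procedure returns the best point $u_0+x$ among the following candidates:
\begin{itemize}
\item $x=0$, and $x=\pm4e_j$ for $j\in[d]$;
\item $x=s(\pm b_ie_i\pm b_je_j\pm b_le_l)$ for $s\in\{S,2S\}$ and $i,j,l\in[d]$. Here $b_j=\min\{2,(G'/\lambda_j^-)^{1/2}\}$, and $G'$ ranges over the numbers $\tau,2\tau,4\tau,\dots$ up to $5\beta$.
\end{itemize}
Every candidate has $\|u_0+x\|\le1+12S\le R$.

Let $u_0+x^\star$ maximize $p$ on the unit ball, and let $g=p(u_0+x^\star)-p(u_0)$. Then $\|x^\star\|\le2$ and $\ell(x^\star)\le\tau$. If $g\le2\tau$, the candidate $x=0$ suffices. So assume $g>2\tau$.

If $Q_+(x^\star)\ge g/4$, then $\lambda_j^+\ge g/16$ for some $j$. The odd part $\ell+\Gamma$ is nonnegative at one of the points $\pm4e_j$, and that candidate gains at least $g$.

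Otherwise, $\Gamma(x^\star)\ge G:=g/4+Q_-(x^\star)$. Since $\tau/2<G\le5\beta/2$, some $G'$ in the list lies in $[G,2G]$. For this $G'$ we have $|x_j^\star|\le b_j$ for all $j$. Expanding $\Gamma(x^\star)$ into $d^3$ terms gives a triple with $|\Gamma[b_ie_i,b_je_j,b_le_l]|\ge G/d^3$. By \eqref{eq:polar}, some $x=\pm b_ie_i\pm b_je_j\pm b_le_l$ has $|\Gamma(x)|\ge6G/d^3$. It also has $Q_-(x)\le9G'\le18G$.

The odd function $o(s)=s\ell(x)+s^3\Gamma(x)$ satisfies $o(2S)-2o(S)=6S^3\Gamma(x)$. So some $s\in\{\pm S,\pm2S\}$ has $o(s)\ge2S^3|\Gamma(x)|\ge84S^2G$. The candidate $sx$ gains at least $84S^2G-72S^2G=12S^2G\ge g$.
\end{proof}

The next lemma is the dichotomy behind the bound $1/\gamma$. It concerns the function $f$ of Definition~\ref{def:gamma}.

\begin{lem}\label{lem:dich}
Under Assumptions~\ref{ass:tail}--\ref{ass:rank}, let $0<\rho^2\le\gamma K^{-4}$. Then at least one of the following holds.
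\begin{enumerate}
\item[(a)] There is $X$ with $\|X\|\le\rho$ and $f(X)\ge\gamma\rho^2K^{-3}$.
\item[(b)] There is $X^\circ$ with $\|X^\circ\|\le\rho/K$ such that $f(X^\circ)-f(X)\ge\frac\gamma{16}\|X-X^\circ\|^2$ whenever $\|X\|\le\rho/100$.
\end{enumerate}
\end{lem}
\begin{proof}
Since $\gamma\lesssim1$, we have $\rho\le1/K$, and Lemma~\ref{lem:smooth} applies. Write $f=\ell-M+\Gamma+E$, where $\ell$, $M$ and $\Gamma$ are forms of degrees one, two and three, and where $|E(X)|\lesssim\|X\|^4$ and $\|\nabla^2E(X)\|\lesssim\|X\|^2$. Put $g=\gamma\rho^2K^{-3}$, and suppose that $f<g$ on the ball of radius $\rho$. There $|E|\le g$, so considering both $X$ and $-X$ gives
\begin{equation}\label{eq:odd}
|\ell(X)+\Gamma(X)|\le M(X)+2g\qquad\text{for }\|X\|\le\rho .
\end{equation}
If $\|\nabla f(0)\|=\gamma$, a step of length $\rho^2$ along the gradient gives $f\ge\gamma\rho^2/2\ge g$, a contradiction. If $\lambda_{\max}(\nabla^2f(0))=\gamma$, then $M(X)=-\gamma\rho^2/2$ for some $X$ of norm $\rho$, contradicting \eqref{eq:odd}. Hence the top eigenvalue is $-\gamma$, and $M(X)\ge\gamma\|X\|^2/2$ for all $X$.

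Let $\|X\|=\rho$. Apply \eqref{eq:odd} to the identity $\frac34\Gamma(X)=(\ell+\Gamma)(X)-2(\ell+\Gamma)(X/2)$. This gives $|\Gamma(X)|\le2M(X)+8g\le3M(X)$. By homogeneity,
\begin{equation}\label{eq:gamma}
|\Gamma(X)|\le3M(X)\|X\|/\rho\qquad\text{for all }X.
\end{equation}
So $|f-\ell+M|\le0.04M$ on the ball $\mathcal B$ of radius $\rho/100$. The ellipsoid $\mathcal E=\{M\le25g\}$ lies within radius $\rho/K$. At points with $M(X)=g$ we get $\ell(X)\le2.04g$, and hence $\ell\le2.04\sqrt{gM}$ everywhere. It follows that $f\le-M/2$ on $\mathcal B\setminus\mathcal E$.

Let $X^\circ$ maximize $f$ on $\mathcal B$. Since $f(X^\circ)\ge0$, it lies in $\mathcal E$. For $X\in\mathcal B\setminus\mathcal E$ we have $M(X-X^\circ)\le4M(X)$, so $f(X^\circ)-f(X)\ge M(X-X^\circ)/8$.

On $\mathcal E$, \eqref{eq:gamma} gives $|\Gamma|\le75g/K$. By \eqref{eq:polar} and homogeneity, $6|\Gamma[X,Y,Y]|\le81M(Y)/K$ for $X\in\mathcal E$ and all $Y$. Also $|\nabla^2E(X)[Y,Y]|\le M(Y)/2$. Therefore $\nabla^2f(X)[Y,Y]\le-M(Y)$ on $\mathcal E$, and so $f(X^\circ)-f(X)\ge M(X-X^\circ)/2$ for $X\in\mathcal E$. The two cases together prove (b).
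\end{proof}

The last lemma is the standard two-point argument. By the \emph{Bayes regret} we mean the regret against the rule that maximizes the conditional mean reward given the observation.

\begin{lem}\label{lem:two}
Let two instances have the same observation law. Suppose that the one-round Bayes regrets of any randomized rule in the two instances sum to at least $\omega$. Let $\mathcal R_\pm$ be the cumulative Bayes regrets of a policy, and let $\KL$ be the divergence from the law $\PP_+$ of its history to the law $\PP_-$. Then $\mathcal R_++\mathcal R_-\ge\frac12T\omega e^{-\KL}$.
\end{lem}
\begin{proof}
Given the history before time $t$, the two one-round regrets are nonnegative and sum to at least $\omega$. So round $t$ contributes at least $\omega\int\min(d\PP_+,d\PP_-)$. By the Bretagnolle--Huber inequality \citep[Chapter~14]{lattimore2020}, this integral is at least $\frac12e^{-\KL}$.
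\end{proof}

\section{Proof of Theorem~\ref{thm:eval}}\label{app:eval}
\paragraph{The kernel.} By the orthogonality of the Legendre polynomials, $\int\psi(s)P(s)\,ds=P(0)$ for every polynomial $P$ of degree below $k$. Recall that $|P_j|\le1$ on $[-1,1]$, and that $|P_j(x)|\le\exp(j\,\mathrm{arccosh}|x|)$ for $|x|\ge1$, by Laplace's integral formula. Since $|x(0)|=1+k^{-2}$, we get $|P_j(x(0))|\le e^{\sqrt2}<5$ for $j<k$. Hence $|\psi|\le5k^2/b\lesssim1$ and $\int|\psi|\le5k^2$.

\paragraph{Bias.} Let $\|W'-\Ws\|\le\kappa/2$, so that the singular values of $W'$ are at least $\kappa/2$. Put
\[
Q_i(s)=\E\big[r_i\,\I(\Delta_i(W',y)>s)\big].
\]
Ties have probability zero, so $V(W')=\sum_iQ_i(0)$. Let $\nu_i=(W')^+e_i$ for $i<N$, and let $\nu_N=-(W')^+\mathbf 1$. Then $\|\nu_i\|\le2\sqrt N/\kappa$ and $\Delta_i(W',y-s\nu_i)=\Delta_i(W',y)-s$. By the independence of the noise,
\[
Q_i(s)=\E\Big[r_i\int\I(\Delta_i(W',u)>0)\,q(u+s\nu_i-z)\,du\Big].
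\]
Assumption~\ref{ass:smooth} and $\E|r_i|\le L$ give $|Q_i^{(k)}|\le L(2\sqrt NLk^2/\kappa)^k=L(8b)^{-k}$. So on $[0,2b]$, which contains the support of $\psi$, the function $Q_i$ is within $L4^{-k}\le LT^{-2}$ of its Taylor polynomial of degree $k-1$ at zero. By Fubini's theorem, $\E[r_i\Psi(\Delta_i(W',y))]=\int\psi Q_i$. Writing $\Theta(W')=\sum_ir_i\Psi(\Delta_i(W',y))$, we conclude that
\begin{equation}\label{eq:bias}
|\E\,\Theta(W')-V(W')|\le5Nk^2LT^{-2}.
\end{equation}

\paragraph{Observability.} There is a deterministic $Y\lesssim1$ such that $\|y(t)\|\le Y$ throughout the block, with probability at least $1-\frac12(\Lambda T)^{-7}$. Set $\rho_0=\min\{\kappa/4,\,s_0/(5Y)\}$. The map $W\mapsto\Delta_i(W,y)$ is $2\|y\|$-Lipschitz. If $\Psi(\Delta_i(W',y(t)))\ne0$, then $\Delta_i(W',y(t))>s_0$. On the above event this gives $\Delta_i(W,y(t))>s_0-4\rho_0Y>0$, so $a(t)=i$. Thus $\widehat V(W')$ equals the average of the $n$ independent copies of $\Theta(W')$, and likewise for $W''$.

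\paragraph{Fluctuation.} Since $\Psi$ has Lipschitz constant $\lesssim1$,
\[
|\Theta(W')-\Theta(W'')|\lesssim\|W'-W''\|\,\|y\|\sum_i|r_i| .
\]
By Assumption~\ref{ass:tail}, the right side is sub-exponential with scale $\lesssim\|W'-W''\|$. Bernstein's inequality with $\delta=\frac12(\Lambda T)^{-7}$, together with \eqref{eq:bias}, completes the proof. \hfill$\square$

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}
For $Z\ne0$, let $\Pi_Z(W)=W\|Z\|^2/\langle W,Z\rangle$. This map rescales $W$ onto the hyperplane through $Z$ orthogonal to $Z$. On the ball $\|W-Z\|\le\|Z\|/4$ it preserves $V$, and differentiation shows that it is $2$-Lipschitz there. We apply it only within distance $10R/K$ of $\Ws$, and $\|\Ws\|\ge\kappa$.

\paragraph{Step 1: the good event.} Let the good event be that the bound of Lemma~\ref{lem:ls} holds in every stage, and that the bound of Theorem~\ref{thm:eval} holds for the pairs $(Z+hUv,Z)$, $v\in\mathcal G$, in every completed block. The first bound gives $\|\Wh-\Ws\|\le H/4$. The center moves by at most $Rh$ whenever $h$ is halved. So, throughout stage $H$, all matrices $Z+hUv$ with $\|v\|\le R$ lie within $2RH$ of $\Wh$, and within $3RH\le\rho_0$ of $\Ws$. Theorem~\ref{thm:eval} therefore applies conditionally at the start of each block. There are at most $T$ stages and $T$ blocks, and $|\mathcal G|\le\Lambda^6$. So the good event has probability at least $1-1/T$. We work on it until Step~5.

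In a given block, let $F(v)=V(Z+hUv)-V(Z)$, and let $P$ be its cubic Taylor polynomial at zero. By Lemma~\ref{lem:smooth}, $|F-P|\lesssim h^4$ on the ball of radius $R$. Since $\tau\ge T^{-3/2}$, Theorem~\ref{thm:eval} gives $|p-P|\lesssim\tau$ on $\mathcal G$. Newton's formula writes the cubic $p-P$ as $\sum_{a\in\mathcal G}c_a\prod_j\binom{v_j}{a_j}$. Each forward difference $c_a$ has absolute value at most $8\max_{\mathcal G}|p-P|$. Hence there is a deterministic $\alpha$, with $1\le\alpha\lesssim1$, such that
\begin{equation}\label{eq:model}
\sup_{\|v\|\le R}|p(v)-F(v)|\le\alpha\tau,\qquad F(u)\ge\max_{\|v\|\le1}F(v)-4\alpha\tau .
\end{equation}
The second inequality follows from the first and \eqref{eq:cubic}.

\paragraph{Step 2: halving loses nothing.} Call $\{Z+hUv:\|v\|\le1\}$ the current disc, and let $V_H$ be the maximum of $V$ over the first disc of stage $H$. If $\|W-\Ws\|\le H/4$, then $\Pi_{\Wh}(W)$ belongs to the first disc. Therefore
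\begin{equation}\label{eq:VH}
V_H\ge\max\{V(W):\|W-\Ws\|\le H/4\}\ge V^\star .
\end{equation}
We claim that every disc of the stage contains a point of value at least $V_H$. Suppose that the test in line~\ref{line:test} succeeds, and let $v^\dagger$ maximize $F$ on the unit ball. By \eqref{eq:cubic},
\[
p(v^\dagger)+K\tau\|v^\dagger-u\|^2\le\widetilde p(\widetilde u)+2\tau\le p(u)+K\tau/8+2\tau .
\]
If $\|v^\dagger-u\|\le1/2$, the old maximizer lies in the new disc. Otherwise $F(v^\dagger)\le F(u)+(2\alpha+2-K/8)\tau\le F(u)$, so the new center is at least as good. The claim follows by induction.

\paragraph{Step 3: the cost of a stage.} We first measure losses relative to $V_H$. A block with $n=1$ plays the center and loses $\lesssim h$, by Step~2 and Lemma~\ref{lem:smooth}. For the same reason, the final run with $h<1/T$ loses $\lesssim1$ in total. A block with $n\ge2$ plays the rule computed from a block of length $n/2$ on the same disc. By \eqref{eq:model} and the loop condition, it loses
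\[
\lesssim h\sqrt n+nh^4\le H^{-2}+h^2H^{-4}\le2H^{-2}.
\]
A stage has at most $(2+\log_2T)^2$ blocks. Its exploration rounds lose $\lesssim KH^{-2}$ relative to $V^\star$.

Let $\mathcal R=\sum_t(V^\star-V_t)$, where $V_t$ is the expected reward of the rule used at time $t$, so that $\Reg(T)=\E\mathcal R$. Let $H_0$ be the radius of the last stage that is started, and let $T_H$ be the number of non-exploration rounds in stage $H$. Summing a geometric series gives
\begin{equation}\label{eq:ledger}
\mathcal R\le K^2H_0^{-2}-\sum_HT_H(V_H-V^\star),
\end{equation}
and every term of the sum is nonnegative by \eqref{eq:VH}.

A stage other than the last ends with a block whose test fails and whose length satisfies $h\sqrt{2n}>H^{-2}$. For that block,
\begin{equation}\label{eq:last}
T_H\ge n\ge H^{-6}/2,\qquad \tau\le3h^2H^2 .
\end{equation}
So either $H_0=1/K$ or $(2H_0)^{-6}/2\le T$. By \eqref{eq:ledger}, $\mathcal R\le K^4+6K^2T^{1/3}$.

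\paragraph{Step 4: the bound $1/\gamma$.} Let $\gamma>0$. If $H_0^2>\gamma K^{-10}$, then \eqref{eq:ledger} gives $\mathcal R\le K^{12}/\gamma$. So assume $H_0^2\le\gamma K^{-10}$. We show that $\mathcal R\le0$.

Put $H_1=2H_0$ and $H_2=KH_1$. Since $\gamma\lesssim1$ and $K$ is a power of two, both are radii of completed stages. Apply Lemma~\ref{lem:dich} with $\rho=H_2/4$.

Suppose that (b) holds, and consider stage $H_1$. As $\|X^\circ\|\le H_1/4$, the point $W^\circ=\Pi_{\Wh}(\Ws+X^\circ)$ lies in the first disc. Let $W=Z+hUv$ with $\|v\|\le R$, at any time during this stage. Then $\Pi_{\Ws}(W)=\Ws+X$ with $\|X\|\le6RH_1\le\rho/100$. Moreover $W=\Pi_{\Wh}(\Ws+X)$, so $\|W-W^\circ\|\le2\|X-X^\circ\|$. Hence
\[
V(W^\circ)-V(W)\ge\frac\gamma{64}\|W-W^\circ\|^2 .
\]
By Step~2, every disc of the stage must then contain $W^\circ$. In the last block, write $W^\circ=Z+hUv^\circ$ with $\|v^\circ\|\le1$. By \eqref{eq:last}, $2K\tau\le\gamma h^2/64$. So $F(v^\circ)-F(v)\ge2K\tau\|v-v^\circ\|^2$ for $\|v\|\le R$, which gives
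\[
K\tau\|\widetilde u-u\|^2\le2K\tau\|\widetilde u-v^\circ\|^2+2K\tau\|u-v^\circ\|^2\le2F(v^\circ)-F(\widetilde u)-F(u).
\]
Together with \eqref{eq:model}, this yields
\[
\widetilde p(\widetilde u)-p(u)\le2\big(F(v^\circ)-F(u)\big)+2\alpha\tau\le10\alpha\tau\le K\tau/8 .
\]
So the test succeeds in the last block of a completed stage, which is a contradiction.

Thus (a) holds. By \eqref{eq:VH} and \eqref{eq:last},
\[
T_{H_2}(V_{H_2}-V^\star)\ge\frac{H_2^{-6}}2\cdot\frac{\gamma H_2^2}{16K^3}=\frac{\gamma H_0^{-4}}{512K^7}\ge K^2H_0^{-2},
\]
and \eqref{eq:ledger} gives $\mathcal R\le0$.

\paragraph{Step 5: conclusion.} We always have $\mathcal R\le2NLT$, so the complement of the good event adds at most $2NL$ to the regret. Since $K\le2\Lambda^{C_0}$ and $\gamma\lesssim1$, the regret bound follows.

For the running time, note that $|\widehat V|\le5k^2\max_t|r_{a(t)}(t)|$ and $\tau\ge T^{-3/2}$. So in every call to Lemma~\ref{lem:cubic}, a valid $\beta$ can be read off the coefficients, with $\beta/\tau$ polynomial in $\Lambda$, $T$ and the largest absolute reward. By Assumption~\ref{ass:tail}, every fixed moment of the latter is polynomial in $\Lambda$. \hfill$\square$

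\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
\paragraph{The instances.} In the bounded case, let $\xi_i$ have the law of $\frac1{20}\sum_{j\ge1}U_j/j^2$, where the $U_j$ are independent and uniform on $[-1,1]$. Then $|\xi_i|<1/10$. The derivative of the density of the $j$th summand is a measure of total variation $20j^2$. Placing one derivative on each of the first $k$ summands shows that the $k$th derivative of the density of $\xi_i$ has $L^1$ norm at most $(20k^2)^k$. So Assumption~\ref{ass:smooth} holds with an absolute constant. Let $\sigma^2$ be the variance of $\xi_i$.

In the Gaussian variant, take $\xi_i\sim\mathcal N(0,\sigma^2)$ with $\sigma^{-2}=200\log T$, and take $\lambda=T^{-1/3}/\sigma$. In both cases put $h=1/(\lambda\sigma\sqrt T)$, which is $\mathcal O(T^{-1/6})$, and $\beta_\pm=2\pm h$.

Let $\theta_i$ be uniform on $\{0,\pm2,\pm3\}$, and let $\xi_i'$ be an independent copy of $\xi_i$. With $\chi(\theta)=\I(\theta=-2)-\I(\theta=-3)$, set
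\[
x_i=(\theta_i,\,\xi_i',\,\chi(\theta_i)),\qquad A=(1,1,0),\qquad \mu_1=(2,\,\lambda\beta_\pm,\,\pm26h),\qquad\mu_2=(1,\,\lambda,\,0).
\]
Thus $y_i=\theta_i+\zeta_i$, where $\zeta_i=\xi_i+\xi_i'$. Since $\E\theta_i^2=26/5$ and $\E[\theta_i\chi(\theta_i)]=1/5$,
\[
\eta_2=\frac{26/5+\lambda\sigma^2}{26/5+2\sigma^2},\qquad\eta_1=\beta_\pm\eta_2 .
\]
So Assumptions~\ref{ass:tail} and~\ref{ass:rank} hold with absolute constants, and the benchmark pulls the first arm when $\beta_\pm y_1>y_2$.

\paragraph{The benchmark is optimal.} Reveal $\theta=(\theta_1,\theta_2)$ to the policy, which can only help it. By symmetry $\E[\xi_i'\mid\zeta_i]=\zeta_i/2$, so
\begin{equation}\label{eq:diff}
\E[r_1-r_2\mid\theta,y]=2\theta_1-\theta_2\pm26h\chi(\theta_1)+\tfrac\lambda2(\beta_\pm\zeta_1-\zeta_2).
\end{equation}
If $\theta=0$, this has the sign of $\beta_\pm y_1-y_2$. If $\theta\ne0$, then $|2\theta_1-\theta_2|\ge1$. In that case, on the event $\max_i|\zeta_i|\le1/5$, both \eqref{eq:diff} and $\beta_\pm y_1-y_2$ have the sign of $2\theta_1-\theta_2$, and \eqref{eq:diff} has absolute value at least $1/2$.

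This event is certain in the bounded case, and it fails with probability at most $4T^{-2}$ in the Gaussian case. So the regret equals the Bayes regret $\mathcal R_\pm$ in the first case. In the second case the two differ by $\mathcal O(1)$, by Cauchy--Schwarz.

The density of $(\zeta_1,\zeta_2)/\sigma$ does not depend on $T$. It is bounded, continuous, and positive at the origin. In the bounded case, changing the slope $\beta_\pm$ of the rule by a small amount $s$ affects only the rounds with $\theta=0$. By \eqref{eq:diff}, it lowers $V$ by $\asymp\lambda s^2$. Since $d=1$, this gives $\gamma\asymp\lambda$ and proves (a).

\paragraph{The two-point argument.} Let $w=2\zeta_1-\zeta_2$. When $\theta=0$, the differences \eqref{eq:diff} in the two instances are $\frac\lambda2(w\pm h\zeta_1)$. They have opposite signs if $|w|<h|\zeta_1|$. So Lemma~\ref{lem:two} applies with
\[
\omega=\frac\lambda{50}\,\E(h|\zeta_1|-|w|)_+\ge c'\lambda\sigma h^2=\frac{c'}{\lambda\sigma T}
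\]
for an absolute constant $c'>0$. Let $n_-$ count the pulls of the first arm with $\theta_1<0$. Outside the exceptional event, each of them costs at least $1/2$. Hence $\E_+n_-\le2\mathcal R_++1$.

Given $x_1$, the mean rewards of the first arm in the two instances differ by $2\lambda h\xi_1'+52h\chi(\theta_1)$. The chain rule and the convexity of the divergence give
\[
\KL\le4\lambda^2h^2\sigma^2T+52^2h^2\,\E_+n_-\le4+52^2h^2(2\mathcal R_++1).
\]
If $\KL>5$, then $\mathcal R_+$ is at least a constant times $h^{-2}=\lambda^2\sigma^2T$. Otherwise, Lemma~\ref{lem:two} shows that $\mathcal R_++\mathcal R_-$ is at least a constant times $1/(\lambda\sigma)$. In the bounded case, $\sigma$ is a constant and $\lambda^2T\ge1/\lambda$, which proves (b). In the Gaussian variant, both quantities equal $T^{1/3}$. \hfill$\square$

\section{Proof of Theorem~\ref{thm:rough}}\label{app:rough}
\paragraph{Upper bound.} Let $H=T^{-1/5}$, and pull each arm $K\lceil H^{-2}\rceil$ times. By Lemma~\ref{lem:ls}, $\|\Wh-\Ws\|\le H$ with probability at least $1-1/T$. Let $\mathcal M$ be a $(1/T)$-net of the ball of radius $H$ around $\Wh$, with $\log|\mathcal M|\lesssim1$. In each later round, follow the rules of $\mathcal M$ if they all agree. On the other rounds, run EXP4 with these rules as experts. For $n$ rounds of rewards in $[0,1]$ fixed in advance, EXP4 with the doubling trick has expected regret $\mathcal O(\sqrt{nN\log|\mathcal M|})$ against each expert \citep{auer2002}. We feed it rewards clipped at a level $\lesssim1$, chosen so that clipping changes the expected total reward by at most one.

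If $\pi_W(y)\ne\pi^\star(y)$, then $\Delta_{\pi^\star(y)}(\Ws,y)\le2\|W-\Ws\|\,\|y\|$. By \eqref{eq:margin}, the experts therefore disagree with probability at most $4LH$. Also, one of them differs from $\pi^\star$ with probability at most $2L/T$, and so loses $\lesssim1$ in total. Apply the EXP4 bound conditionally on all observations and rewards, and then use Jensen's inequality. The regret is $\lesssim KH^{-2}+\sqrt{TH}\lesssim KT^{2/5}$.

\paragraph{Lower bound.} Let $h=T^{-1/5}$, $\epsilon=T^{-2/5}$ and $\delta=4h(1-h^3-\epsilon)$. Let $s$ be uniform on $[-1,1]$, and let $b$ be an independent uniform sign. Give each context the law of
\[
\Big(s,~~b,~~s\,\I(|s|>h),~~b\big(\delta\,\I(s<-1/2)+\epsilon\,\I(|s|\le h)\big)\Big).
\]
Let $A$ keep the first two coordinates. Take $\xi=0$, $\mu_1=(0,0,1,\pm1)$, $\mu_2=0$, and standard Gaussian reward noise. Direct computation gives $\eta_1=(1-h^3)(1,\pm h)$ and $\eta_2=0$. Assumption~\ref{ass:tail} and \eqref{eq:margin} hold with an absolute constant. Writing $y_1=(s,b)$, the benchmark pulls the first arm when $s\pm hb>0$. For large $T$, this is exactly when that arm has positive mean reward, so the benchmark is optimal.

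When $|s|\le h$, the mean rewards of the first arm in the two instances are $\pm\epsilon b$. So Lemma~\ref{lem:two} applies with $\omega=\epsilon h$, and $T\omega=T^{2/5}$. Each pull of the first arm with $s<-1/2$ costs at least $1/4$. Hence
\[
\KL\le2\epsilon^2hT+2\delta^2\cdot4\mathcal R_+\le2+128h^2\mathcal R_+ .
\]
Either $\mathcal R_+\ge T^{2/5}/128$, or $\KL\le3$ and $\mathcal R_++\mathcal R_-\ge e^{-3}T^{2/5}/2$. \hfill$\square$

\section{Proofs of Corollary~\ref{cor:log} and Proposition~\ref{prop:ts}}\label{app:ts}
\begin{proof}[Proof of Corollary~\ref{cor:log}]
By \eqref{eq:sign} the benchmark is optimal, so $f\le0$ and $\nabla f(0)=0$. Fix $X\ne0$ orthogonal to $\Ws$. There are arms $i\ne j$ such that the form $\phi(y)=(Xy)_i-(Xy)_j$ is not a multiple of $\phi^\star(y)=(\Ws y)_i-(\Ws y)_j$. Otherwise, taking $j=N$ shows that each row of $X$ is a multiple of the same row of $\Ws$. The other pairs and the linear independence of the rows then force all the multiples to be equal, which is impossible.

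As $\Ws$ is onto, the set where arms $i$ and $j$ tie and beat all other arms is a nonempty open subset of the hyperplane $\{\phi^\star=0\}$. Choose a point of it where $\phi\ne0$. After exchanging $i$ and $j$ if needed, $\phi\ge c_1>0$ on a small ball around that point, on which these two arms stay uniformly ahead of the others.

For small $s>0$, consider the part of this ball where $-c_1s<\phi^\star<-c_1s/2$. The density of $y$ is positive and continuous, so this part has probability at least a constant times $s$. On it, $\pi_{\Ws+sX}$ pulls arm $i$ while the benchmark pulls arm $j$. By \eqref{eq:sign}, the loss there is at least a constant times $s$. Hence $f(sX)\le-c_2s^2$ for some $c_2>0$. So $\nabla^2f(0)$ is negative definite, and $\gamma>0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:ts}]
Write $y_1=(s,s')$. The context has covariance $\mathrm{diag}(2/3,2)$, so $\eta_1=(a,0)$ with $a=2/(2+3\sigma^2)$, and $\eta_2=0$. By Bayes' formula, $\E[r_1\mid y]$ is $\sinh(s/\sigma^2)$ times a positive continuous function. So the benchmark is optimal, \eqref{eq:sign} holds, and Corollary~\ref{cor:log} applies.

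Let $\bar\eta=\E[y_1y_1^\top\I(s>0)]^{-1}\E[y_1r_1\I(s>0)]$. We claim that its second coordinate is nonzero. Otherwise, the first normal equation and the symmetry in $s$ give $\bar\eta=(a,0)$. The second normal equation then reads $a\,\E[ss'\I(s>0)]=\E[s'r_1\I(s>0)]$. Let $\Phi$ and $\varphi$ be the standard normal distribution function and density, and put $\beta=\Phi(1/\sigma)-\Phi(-1/\sigma)>0$. Then
\[
\E[s'r_1\I(s>0)]=\frac\beta3,\qquad\E[ss'\I(s>0)]=\frac{\beta+2\sigma\varphi(1/\sigma)-2\sigma\varphi(0)}3<\frac\beta3 .
\]
Since $0<a<1$, the equation fails, and the claim follows. So there is a closed ball $\mathcal B$ of observations, of positive radius, on which $s>0$ and $y_1^\top\bar\eta<0$.

Let $n(T)$ count the mistakes of Thompson sampling, that is, the rounds $t\le T$ with $a(t)\ne a^\star(t)$. Almost surely, the strong law holds for the finitely many i.i.d.\ averages used below, and the standard Gaussian draws of the policy at time $t$ are $\mathcal O(\sqrt{\log t})$. On such a path, suppose that $n(T_j)/T_j\to0$ along some sequence $T_j\to\infty$.

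By Cauchy--Schwarz and the strong law for fourth moments, the mistakes change the sums defining $B_i(t)$ and $\widehat\eta_i(t)$ by $o(T_j)$, uniformly in $t\le T_j$. So, uniformly in $t\in[T_j/2,T_j]$, the matrices $B_i(t)/t$ approach positive definite limits, $\widetilde\eta_1(t)\to\bar\eta$, and $\widetilde\eta_2(t)\to0$. For large $j$, every round of this window with $y(t)\in\mathcal B$ is then a mistake. These rounds have positive frequency, which is a contradiction.

Thus $\liminf n(T)/T>0$ almost surely, and Fatou's lemma gives $\liminf\E\,n(T)/T>0$. Finally, for every $u>0$,
\[
\Reg(T)\ge u\Big(\E\,n(T)-T\,\PP\big(|\E[r_1\mid y]|\le u\big)\Big).
\]
The probability tends to zero with $u$, so a small fixed $u$ completes the proof.
\end{proof}

\end{document}
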